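# The Price of Depth in Scientific Discovery: A Classification of Operator Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for symbolic regression typically grow exponentially with the depth of the expression tree, but they do not say which operator vocabularies really incur that cost. We settle this question at high accuracy, for every finite vocabulary of unary and binary analytic operators with affine leaves in $p$ variables. The relevant quantity is the dimension $D(d)$ of the depth-$d$ class. Up to one sample, it is the number of noiseless observations needed to identify a law, and it also governs the large-sample minimax risk. We prove that, up to constant factors, $D(d)$ is one of

$$1,\qquad \frac{2^{\,d-\sqrt{2d}}}{\sqrt d},\qquad \frac{2^d}{d^{\,1/\log_2(p\log_2k)}},\qquad 2^d .$$

The first three rates occur exactly when a single polynomial change of variable makes every binary operator affine and every unary operator polynomial. Here $k$ is the largest resulting degree. Lipschitz constants play no role.

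## 1 Introduction

A symbolic regression system starts from a vocabulary of operators and a depth budget. Kocabay, Akkuş and Yalçın (2026) study the resulting class $\mathcal H^d_{\rm comp}$ of trees with bounded affine leaves. For $K$ operators of arity at most $b$ and Lipschitz constant $L$, they bound its Rademacher complexity by $(Kb\sqrt2L)^{d-1}$ times that of the leaves.

This bound cannot distinguish vocabularies whose behavior is very different. Trees built from $u+v$ compute affine functions at every depth. Trees built from $\sqrt{u^2+v^2}$ compute square roots of quadratics at every depth. Trees built from $uv$ have exponentially many degrees of freedom. So we ask: **for which vocabularies is depth free, and what can it cost otherwise?**

One might expect a wide range of exponential rates, reflecting the many identities that analytic operators can satisfy. We show that for binary trees the base is always $1$ or $2$, and we determine the lower-order factors.

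**Contributions.**

- We determine the order of growth of $D(d)$ for every finite unary–binary analytic vocabulary and every input dimension (Theorem 4.4).
- For operators of any arity, we characterize the vocabularies with bounded $D(d)$ and find the slowest possible unbounded growth (Corollary 4.5).
- We convert these results into lower and upper bounds on sample complexity (Theorem 4.6).

**High accuracy versus moderate accuracy.** Our statistical statements concern exact identification, or the limit $n\to\infty$ at fixed depth. They are compatible with stability bounds, which remain informative when a coarse approximation suffices.

## 2 Related Work

**Generalization in symbolic regression.** Kocabay et al. (2026) and Nomura et al. (2026) give upper bounds through stability and parameter counting. Xu et al. (2017) study sample complexity for sum–product trees over a fixed family of basis functions. We know of no earlier lower bound or classification covering arbitrary analytic vocabularies.

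**Dimension of model classes.** Functional dimension has been studied for polynomial networks (Kileel et al., 2019; Finkel et al., 2024), ReLU networks (Grillo & Montúfar, 2026) and tanh networks (Grohs & Trödler, 2026). These works fix the activation and train a weight on every edge. Here the operators are arbitrary and only the leaves are trained. Guidetti et al. (2026) detect redundant parameters in individual fitted expressions. Farhoodi et al. (2019) fix a tree and let its operators vary. The link between dimension and identification is classical (Sontag, 2002), and Theorem 4.6 uses standard methods.

**Expansion versus additive structure.** The Elekes–Rónyai theorem (2000) and its analytic versions (Raz & Zahl, 2021) show that a bivariate map expands sets unless it has a special form such as $\psi(\phi_1(u)+\phi_2(v))$. We expand families of functions, and our exceptions are far fewer: $uv$ and $\sin(u+v)$ have special form but maximal growth. Our expansion lemmas have the shape of the linear Cauchy–Davenport inequality (Hou et al., 2002).

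**Borrowed techniques.** We use Terracini's method of adding tangent spaces, Lüroth's theorem, and the classical argument that separately rational functions are rational. Lemma C.2 uses the duality between powers of linear forms and fat points (Emsalem & Iarrobino, 1995). The schedule of lengthening stages in Appendix C resembles parallel polynomial evaluation in depth $\log_2n+O(\sqrt{\log n})$ (Munro & Paterson, 1973; Maruyama, 1973).

## 3 Preliminaries

### 3.1 Learning setup

Inputs $x_1,\dots,x_n$ are i.i.d. from a law with a density on $\mathcal X=[-1,1]^p$, and $\|\cdot\|$ is the $L^2$ norm of that law. We observe $f(x_i)$, either exactly or with independent $N(0,\sigma^2)$ noise. The excess squared risk of $\hat f$ is $\|\hat f-f\|^2$.

### 3.2 Operators, trees, and depth

Fix an open interval $I\subseteq\mathbb R$. A *vocabulary* $\mathcal H_{\rm base}$ is a finite set of real-analytic maps $I\to I$ and $I^2\to I$. We assume that each operator depends on all of its arguments and that at least one is binary.

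Leaves are affine maps $\theta_0+\theta^\top x$. Let $\Omega\subseteq\mathbb R^{p+1}$ be the open convex set of coefficients that map $\mathcal X$ into $I$. Fix a compact $\Theta\subset\Omega$ with nonempty interior.

A labeled tree $\tau$ with $m$ leaves defines $F_\tau:I^m\to I$, with one variable per leaf. Substituting affine maps with coefficients $\vartheta\in\Omega^m$ gives $f_{\tau,\vartheta}:\mathcal X\to I$. Depth is the number of nodes on a longest root-to-leaf path, and

$$\mathcal H^d_{\rm comp}=\{f_{\tau,\vartheta}:\ \operatorname{depth}\tau\le d,\ \vartheta\in\Theta^m\}.$$

By induction, $F_\tau$ depends on every variable. In particular, a nonzero analytic function stays nonzero when trees in disjoint variables are substituted into it.

### 3.3 Functional dimension

The *tangent space* $T_\tau(\vartheta)$ is the real span of the functions $\partial f_{\tau,\vartheta}/\partial\vartheta_j$. Put

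$$D(\tau)=\max_{\vartheta\in\Omega^m}\dim T_\tau(\vartheta),\qquad D(d)=\max_{\operatorname{depth}\tau\le d}D(\tau).$$

The first maximum is attained outside the zero set of a nonzero analytic Gram determinant, hence also in the interior of $\Theta^m$. We have $D(1)=p+1$, and the chain rule gives $D(d+1)\le2D(d)$. Therefore

$$D(d)/2^d\ \text{ is nonincreasing.}\tag{1}$$

## 4 Main Theoretical Results

Complete proofs are in the appendices.

### 4.1 Additive vocabularies

**Definition 4.1 (Additive vocabulary).** A vocabulary is *additive* if there is a nonconstant real polynomial $P$ such that its binary and unary operators satisfy, respectively,

$$P(h(u,v))=\alpha_hP(u)+\beta_hP(v)+\gamma_h,\qquad P(h(u))=Q_h(P(u)),$$

with constants $\alpha_h,\beta_h,\gamma_h$ and polynomials $Q_h$. Its *degree* is $k=\max_h\deg Q_h$, with $k=1$ if there are no unary operators.

Necessarily $\alpha_h\beta_h\ne0$ and $\deg Q_h\ge1$.

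### 4.2 Two expansion lemmas

In this subsection $p=1$, the input is $t$, and the leaves are $z_i+ta_i$. Let $\rho(\tau)$ be the dimension of the span of $\partial_1F_\tau,\dots,\partial_mF_\tau$ over the field $\mathbb R(z)$ of rational functions.

**Lemma 4.2 (Expansion of rational rank).** We have $D(\tau)\ge\rho(\tau)$. For every binary operator $h$,

$$\rho(h(\tau_1,\tau_2))\ge\rho(\tau_1)+\rho(\tau_2)-1 .$$

Thus a single tree with $\rho\ge2$ forces maximal growth. Rational operators have $\rho=1$ and need a second argument.

Let $\Phi(z)$ be a nonconstant real rational function. Its *members* are the functions $f(t)=\Phi(z+ta)$. Let $D(\Phi)$ be the generic dimension of their tangent spaces. It is at least $2$, and composing $\Phi$ with a nonconstant univariate rational function does not change it.

Let $e(\Phi)\ge1$ be the multiplicity of a generic member at $t=\infty$. Call $\Phi$ *anchored at* $c\in\mathbb R\cup\{\infty\}$ if $f(\infty)=c$ for generic members $f$. A *ridge at $c$* is a function $\psi(\alpha\mu(u)+\beta\mu(v))$, where $\psi$ is rational and $\mu$ is a real Möbius map with $\mu(c)=\infty$. Write $R[\Phi]=R(\Phi(y),\Phi(z))$, with disjoint sets of variables $y,z$.

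**Lemma 4.3 (Expansion for rational operators).** Let $R\in\mathbb R(u,v)$ depend on both variables. Then

$$D(R[\Phi])\ge2D(\Phi)-1,$$

unless $\Phi$ is anchored at some $c$ and $R$ is a ridge at $c$. In that case $D(R[\Phi])\ge2D(\Phi)-1-e(\Phi)$.

### 4.3 The classification

**Theorem 4.4 (Growth of dimension with depth).** If the vocabulary is not additive, there is $c>0$, depending only on the vocabulary, such that for all $d$ and $p$,

$$c\,(p+1)2^d\le D(d)\le(p+1)2^{d-1}.$$

If it is additive of degree $k$, then, with constants depending on the vocabulary and $p$,

$$D(d)\asymp\begin{cases}1,&k=1,\\[2pt] 2^{\,d-\sqrt{2d}}/\sqrt d,&k=2,\ p=1,\\[2pt] 2^d\big/d^{\,1/\log_2(p\log_2k)},&k^p\ge3.\end{cases}$$

*Proof outline.* Suppose $D(d)=o(2^d)$. Lemma 4.2 makes all ratios of partial derivatives of every tree rational. Lüroth's theorem then reduces the problem to rational operators, and Lemma 4.3 forces additivity (Appendix B).

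For an additive vocabulary, sums add dimensions until they run out of polynomials of the available degree. A unary operator raises the degree but uses up a level. Appendix C solves this trade-off up to a constant factor.

**Corollary 4.5 (Arbitrary branching factor).** Allow analytic operators of any arity, at least one of them not unary. Then $D(d)$ is bounded if and only if there is a nonconstant polynomial $P$ such that every operator satisfies

$$P(h(u_1,\dots,u_b))=\textstyle\sum_i\alpha_{h,i}P(u_i)+\gamma_h .$$

Otherwise $D(d)\ge c\,2^{d-\sqrt{2d}}/\sqrt d$ for some $c>0$. This order is attained by $\{u+v,\ u^2\}$ when $p=1$.

### 4.4 From dimension to sample complexity

Let $n^*(d)$ be the least $n$ such that, for each $f\in\mathcal H^d_{\rm comp}$, almost surely no other function in the class agrees with $f$ at $x_1,\dots,x_n$. Let $B$ bound the functions in the class.

**Theorem 4.6 (Sample complexity of discovery).** Without noise,

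$$D(d)\le n^*(d)\le D(d)+1 .$$

With Gaussian noise, there is an absolute constant $C$ such that, for all sufficiently large $n$,

$$\frac{\sigma^2D(d)}{56\,n}\le\inf_{\hat f}\sup_{f\in\mathcal H^d_{\rm comp}}\mathbb E\|\hat f-f\|^2\le C(\sigma^2+B^2)\frac{D(d)\log n}{n}.$$

**Interpretation.** Outside the additive case, a constant fraction of the parameter directions must be learned from data, however contractive the operators are.

## 5 Examples

In the table, $\eta>0$ is arbitrary.

| Vocabulary | $p$ | Order of $n^*(d)$ |
|---|---|---|
| $\{\eta^{-1}\sqrt{u^2+v^2}\}$ on $(0,\infty)$ | fixed | $1$ |
| $\{u+v,\ u^2\}$ | $1$ | $2^{d-\sqrt{2d}}/\sqrt d$ |
| $\{u+v,\ u^2\}$ | $2$ | $2^d/d$ |
| $\{u+v,\ u^2\}$ | $4$ | $2^d/\sqrt d$ |
| $\{\eta\sin(u+v)\}$ | any | $p\,2^d$ |

The last vocabulary is not additive because its operator is bounded on $\mathbb R^2$. For small $\eta$, the stability bound ranks the first and last rows in the opposite order.

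**The standard vocabulary.** Every subset of $\{+,\times,\sin,\cos,\exp\}$ containing a binary operator, other than $\{+\}$, has $n^*(d)\asymp p2^d$. Indeed, $P(uv)$ contains a mixed monomial, which rules out multiplication. The identity for $u+v$ forces $P$ to be affine, which rules out the three unary operators.

**Limitations.** The constant $c$ in Theorem 4.4 and the sample-size threshold in Theorem 4.6 are not quantified. The two noisy bounds differ by a factor of order $(1+B^2/\sigma^2)\log n$. For arity above two, we prove the gap in Corollary 4.5 but do not list all possible rates.

## 6 Conclusion

At high accuracy, the price of depth is an algebraic property of the vocabulary. Depth is free exactly when all operators are affine in one polynomial coordinate. For every other unary–binary analytic vocabulary, $n^*(d)^{1/d}\to2$.

## References

- Elekes, G., Rónyai, L. (2000). A combinatorial problem on polynomials and rational functions. *J. Combin. Theory A* 89.
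- Emsalem, J., Iarrobino, A. (1995). Inverse system of a symbolic power, I. *J. Algebra* 174.
- Farhoodi, R., Filom, K., Jones, I., Kording, K. (2019). On functions computed on trees. arXiv:1904.02309.
- Finkel, B., Rodriguez, J., Wu, C., Yahl, T. (2024). Activation degree thresholds and expressiveness of polynomial neural networks. Preprint.
- Grillo, M., Montúfar, G. (2026). Most ReLU networks admit identifiable parameters. arXiv:2605.03601.
- Grohs, P., Trödler, M. (2026). Full rank and stable sampling of tanh networks. arXiv:2611.25867.
- Guidetti, V., La Rocca, L., de França, F. O., Kronberger, G. (2026). From overparameterised expressions to parsimonious models. arXiv:2610.24753.
- Hou, X., Leung, K. H., Xiang, Q. (2002). A generalization of an addition theorem of Kneser. *J. Number Theory* 97.
- Kileel, J., Trager, M., Bruna, J. (2019). On the expressive power of deep polynomial neural networks. *NeurIPS*.
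- Kocabay, Ş. T., Akkuş, T. R., Yalçın, K. (2026). Sample complexity of scientific discovery: PAC learnability of compositional function trees. arXiv:2606.29331.
- Maruyama, K. (1973). On the parallel evaluation of polynomials. *IEEE Trans. Comput.* 22.
- Munro, I., Paterson, M. (1973). Optimal algorithms for parallel polynomial evaluation. *J. Comput. System Sci.* 7.
- Nomura, M., Hamano, R., Ono, I. (2026). On the generalization bounds of symbolic regression with genetic programming. arXiv:2604.17402.
- Raz, O., Zahl, J. (2021). On the dimension of exceptional parameters for nonlinear projections, and the discretized Elekes–Rónyai theorem. arXiv:2108.07311.
- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.
- Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.
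- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge.
- Xu, Y., Honorio, J., Wang, X. (2017). On the statistical efficiency of compositional nonparametric prediction. arXiv:1704.01896.
- Yomdin, Y., Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.

## A Proofs of the Expansion Lemmas

### A.1 Proof of Lemma 4.2

**First claim.** Let $w_1,\dots,w_r$ be partial derivatives of $F_\tau$, with $r>D(\tau)$. Fix $z\in I^m$ and expand $w_j(z+a)=\sum_lw_{j,l}(a)$ into homogeneous polynomials.

For every small $a$, the functions $t\mapsto\sum_lt^lw_{j,l}(a)$ lie in one tangent space, so they are linearly dependent. Hence all $r\times r$ minors of the polynomial matrix $(w_{j,l})$ vanish identically. There are therefore polynomials $v_j$, not all zero, with $\sum_jv_jw_{j,l}=0$ for every $l$. Summing over $l$ gives $\sum_jv_j(a)w_j(z+a)=0$. Thus $\rho(\tau)\le D(\tau)$.

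**Second claim.** Let the two subtrees compute $F_1(y)$ and $F_2(z)$. Let $U_i$ be the $\mathbb R(y,z)$-span of the partial derivatives of $F_i$. Comparing coefficients in the unused variables shows that $\dim U_i=\rho(\tau_i)$. The partial derivatives of $h(F_1,F_2)$ span

$$h_u(F_1,F_2)\,U_1+h_v(F_1,F_2)\,U_2 .$$

It suffices to show that the quotient $s$ of any two nonzero elements common to both summands is rational. The intersection then has dimension at most one.

Since $s$ is a quotient of elements of $U_1$, we have $s=N_1/N_2$, with $N_1,N_2$ polynomial in $z$ and analytic in $y$. Likewise $s=N_3/N_4$, with $N_3,N_4$ polynomial in $y$ and analytic in $z$. Choose $z_0$ with $N_4(\cdot,z_0)\not\equiv0$. The expansion of $s$ in powers of $z-z_0$ then has coefficients in $\mathbb R(y)$.

Consequently $N_2s=N_1$ is a homogeneous linear system over $\mathbb R(y)$ in the finitely many coefficients of $N_1$ and $N_2$. It has a nonzero solution over the field of meromorphic functions of $y$, so it has one over $\mathbb R(y)$. A nonzero solution has $N_2\neq0$. Hence $s\in\mathbb R(y,z)$. ∎

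### A.2 Proof of Lemma 4.3

If $\Phi$ is anchored at $c$, choose a Möbius map $\mu$ with $\mu(c)=\infty$. Replace $\Phi$ by $\mu\circ\Phi$ and $R$ by $R(\mu^{-1}(u),\mu^{-1}(v))$. We may thus assume that the anchor, if there is one, is $\infty$.

Write $-R_v/R_u=M/N$ with coprime polynomials $M,N$. Let $f,g$ be independent generic members of $\Phi$, with tangent spaces $T_f,T_g$. By the chain rule, $2D(\Phi)-D(R[\Phi])$ is the dimension of the space of pairs $(\dot f,\dot g)\in T_f\times T_g$ satisfying $R_u(f,g)\dot f+R_v(f,g)\dot g=0$. Each such pair has the form

$$\dot f=s\,M(f,g),\qquad\dot g=s\,N(f,g)\tag{2}$$

for a unique $s\in\mathbb R(t)$.

**The function $s$ is a polynomial.** The numerator and denominator of $\Phi$ remain coprime on a generic line. So $\dot f$ is regular at every $t_0\in\mathbb C$ where $f$ is finite, and likewise for $\dot g$.

Let $Z\subset\mathbb C\cup\{\infty\}$ be the finite set consisting of:

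- the point $\infty$;
- both coordinates of each common zero of $M$ and $N$;
- the roots of the leading coefficient of $N$ in $u$, and of the leading coefficient of $M$ in $v$.

A small translation of the argument of $g$ preserves genericity. After such a translation, no $t_0\in\mathbb C$ has both $f(t_0)\in Z$ and $g(t_0)\in Z$.

If $f(t_0)$ and $g(t_0)$ are finite, one of $M(f,g)$ and $N(f,g)$ is nonzero at $t_0$, so $s$ is regular there by (2). If $f(t_0)=\infty$, then $g(t_0)\notin Z$. Hence $\dot g$ and $1/N(f,g)$ are regular at $t_0$, and so is $s$. The case $g(t_0)=\infty$ is symmetric.

**The degree of $s$.** The Laurent coefficients of $f$ at infinity are rational in the parameters. Differentiating them shows that $\dot f$ grows no faster than a generic member.

If $\Phi$ is not anchored, $(f(\infty),g(\infty))$ is a generic point of the plane. Then $M(f,g)$ has a finite nonzero limit and $\dot f=O(1)$, so $s$ is constant.

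If $\Phi$ is anchored, then $f\sim\lambda t^e$ and $g\sim\lambda't^e$, where $e=e(\Phi)$. Rescaling the argument of $g$ varies $\lambda'/\lambda$. So generically $M(f,g)$ and $N(f,g)$ have exact orders $t^{e\deg M}$ and $t^{e\deg N}$. By (2),

$$\deg s\le e\,\bigl(1-\max(\deg M,\deg N)\bigr).$$

Thus $s$ is constant unless $M$ and $N$ are both constant. In that case $\deg s\le e$, and $MR_u+NR_v=0$ says that $R$ is a ridge at $\infty$. ∎

## B Non-additive Vocabularies

### B.1 Reduction to one input

Write $D_p$ for the dimension with $p$ inputs. Choose leaves that depend only on $x_1$ and attain $D_1(\tau)$. Let $U$ be the real span of the $\partial_iF_\tau$ evaluated at these leaves. The tangent space is

$$(U+x_1U)\oplus x_2U\oplus\dots\oplus x_pU,$$

and $\dim U\ge D_1(\tau)/2$. Hence $D_p(\tau)\ge\frac{p+1}2D_1(\tau)$.

By (1), the first part of Theorem 4.4 now follows from this statement: **if $p=1$ and $D(d)=o(2^d)$, the vocabulary is additive.** We assume these hypotheses in B.2 and B.3. The proof works equally for countable vocabularies.

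### B.2 Finding a rational coordinate

If $\rho(\tau_0)\ge2$ for some tree, Lemma 4.2 shows that the trees $\tau_{j+1}=h(\tau_j,\tau_j)$ satisfy $D(\tau_j)\ge2^j+1$, a contradiction. So all ratios $\partial_iF_\tau/\partial_jF_\tau$ are rational. Define

$$\mathbb K=\{g\in\mathbb R(u):\ g(F_\tau)\text{ is rational for every }\tau\},$$

$$\mathbb W=\{g\in\mathbb R(u):\ g(F_\tau)\nabla F_\tau\text{ is rational for every }\tau\}.$$

Then $\mathbb K$ is a field containing $\mathbb R$, and the quotient of any two nonzero elements of $\mathbb W$ lies in $\mathbb K$.

We will specialize a leaf variable to a constant $c\in I$ in meromorphic identities. Each identity excludes only countably many $c$, and there are countably many trees. So all but countably many $c$ work for all trees at once.

First, $\mathbb W\ne\{0\}$. For a binary $h$, the function $r=h_u/h_v$ is rational. The tree $h(\tau,\text{leaf})$ shows that $r(F_\tau,v)\nabla F_\tau$ is rational. Hence $0\ne r(\cdot,c)\in\mathbb W$ for suitable $c$.

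**Case 1: $\mathbb K=\mathbb R$.** Then $\mathbb W=\mathbb Rg$ for some $g\neq0$. For a unary $h$, the trees $h(\tau)$ show that $g(h)h'\in\mathbb W$. So $g(h)h'$ is a constant multiple of $g$.

For a binary $h$, the trees $h(\tau,\text{leaf})$ show that $g(h(\cdot,c))h_u(\cdot,c)\in\mathbb W$. So the rational function $\alpha=g(h)h_u/g(u)$ depends only on $v$. The trees $h(\text{leaf},\tau)$ show that $\alpha(F_\tau)$ is rational, whence $\alpha\in\mathbb K=\mathbb R$. By symmetry,

$$g(h)h_u=\alpha g(u),\qquad g(h)h_v=\beta g(v)$$

with nonzero constants $\alpha,\beta$.

The chain rule now gives $g(F_\tau)\partial_iF_\tau=\lambda_ig(z_i)$ with $\lambda_i\ne0$. Suppose $g$ has a pole in $\mathbb C$. For generic leaves, the functions $g(z_i+ta_i)$ have disjoint nonempty sets of poles, so they are independent. This gives $D(d)\ge2^{d-1}$, a contradiction. Hence $g$ is a polynomial, and the vocabulary is additive with $P=\int g$.

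**Case 2: $\mathbb K\ne\mathbb R$.** Lüroth's theorem says that every field between $\mathbb R$ and $\mathbb R(u)$ is generated by one element. So $\mathbb K=\mathbb R(\phi)$ for a nonconstant rational $\phi$.

For a unary $h$, the trees $h(\tau)$ give $\phi\circ h\in\mathbb K$, so $\phi\circ h=R_h(\phi)$ with $R_h$ rational.

For a binary $h$, the function $\phi\circ h$ is rational. Its slices $v=c$ and $u=c$ lie in $\mathbb K$ for all but countably many $c$. Expand $\phi\circ h$ in the basis $u^iv^j$, $0\le i,j<\deg\phi$, of $\mathbb R(u,v)$ over $\mathbb R(\phi(u),\phi(v))$. The slices $v=c$ force the coefficients with $i\ge1$ to vanish. The slices $u=c$ do the same for $j\ge1$. Thus

$$\phi(h(u,v))=R_h(\phi(u),\phi(v))$$

with $R_h$ rational.

### B.3 Completing Case 2

Put $\Phi_\tau=\phi(F_\tau)$. This function is rational, and $D(\Phi_\tau)=D(\tau)$. We are free to compose $\phi$ with a real Möbius map.

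**Each binary $R=R_h$ is affine in some Möbius coordinate.** Let $\Phi_0=\phi$ and $\Phi_{j+1}=R[\Phi_j]$, so that $\Phi_j$ comes from a tree of depth $j+1$. If $R$ is not a ridge, Lemma 4.3 gives $D(\Phi_j)\ge2^j+1$, which is impossible. After changing $\phi$, we therefore have $R=\psi(\alpha u+\beta v)$.

Put $\Psi_j=\alpha\Phi_j(y)+\beta\Phi_j(z)$. Then $D(\Psi_j)=D(\Phi_{j+1})$ and $\Psi_{j+1}=\widetilde R[\Psi_j]$, where $\widetilde R=\alpha\psi(u)+\beta\psi(v)$. By the same argument, $\widetilde R$ is a ridge. Computing $\widetilde R_u/\widetilde R_v$ shows that $\psi'$ is proportional to the derivative of a Möbius map. So $\psi$ is Möbius.

Suppose $\psi(\infty)\ne\infty$. For generic members $f,g$ of $\Phi_j$, the leading nonconstant terms of $\alpha f$ and $\beta g$ at infinity do not cancel, because we may rescale the argument of $g$. This has two consequences:

- $e(\Phi_j)=e$ does not depend on $j$;
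- if $\Phi_j$ is anchored at $\infty$, then $\Phi_{j+1}$ is anchored at $\psi(\infty)\neq\infty$.

Since $R_u/R_v$ is constant, $R$ is a ridge only at $\infty$. So at least every second step satisfies $D(\Phi_{j+1})\ge2D(\Phi_j)-1>D(\Phi_j)$. No step decreases $D$, and hence $D(\Phi_j)\to\infty$. Every step also satisfies

$$D(\Phi_{j+1})-1-e\ge2\bigl(D(\Phi_j)-1-e\bigr).$$

Therefore $D(\Phi_j)\ge c2^j$ for some $c>0$, a contradiction. So $\psi$, and with it $R$, is affine.

**One polynomial coordinate serves all operators.** Choose $\phi$ so that one binary operator $R_{h_0}$ is affine. Suppose some $\Phi_\tau$ is not a polynomial. Generic members $f_1,\dots,f_{2^j}$ of $\Phi_\tau$ then have disjoint nonempty sets of poles in $\mathbb C$. Their derivatives $f_i'\in T_{f_i}$ are independent. Joining $2^j$ copies of $\tau$ by $j$ levels of $h_0$ thus gives dimension at least $2^j$, a contradiction.

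So every $\Phi_\tau$ is a polynomial. Taking $\tau$ to be a leaf shows that $P:=\phi$ is a polynomial. Since $P$ maps $\mathbb C$ onto $\mathbb C$, trees of depth two show that every $R_h$ is a polynomial.

Finally, each binary $R_h$ is affine in some Möbius coordinate. If that coordinate is not affine, we may take it to be $1/(u-c)$. With $U=u-c$ and $V=v-c$, this gives

$$R_h=c+\frac{UV}{\alpha V+\beta U+\gamma UV},\qquad\alpha\beta\ne0,$$

which is not a polynomial. Hence every binary $R_h$ is affine, and the vocabulary is additive. ∎

## C Additive Vocabularies

Replacing $f$ by $P\circ f$ multiplies a generic tangent space by a nonzero function. So we may work with leaves $P(\theta_0+\theta^\top x)$, affine binary nodes, and unary nodes $Q_h$. The outputs are now polynomial in the parameters, and $D(\tau)$ is the maximal rank over all real parameters. At a binary node, the tangent spaces of the children add.

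If $k=1$, all outputs have degree at most $\deg P$, so $D(d)\le\binom{\deg P+p}{p}$. In C.1 and C.2 we assume $k\ge2$ and put $\nu=p\log_2k\ge1$.

### C.1 Upper bounds

Give a leaf weight $2^q$ if it lies below $q$ unary nodes. Let $w(\tau)$ be the total weight and $w^*(\tau)$ the largest weight. By induction, $w(\tau)\le2^{d-1}$ at depth $d$.

If $w^*(\tau)=2^q$, then $T_\tau$ consists of polynomials of degree at most $k^q\deg P$. With $C_0=(2\deg P)^p$, it follows that

$$\text{all }T_\tau\text{ with }w^*(\tau)\le Y\text{ lie in one space of dimension at most }C_0Y^\nu.\tag{3}$$

**Lemma C.1.** Let $G:[1,\infty)\to[p+1,\infty)$ be continuous and increasing, and suppose

$$G(s)\ge G(s-1)+C_02^{\nu s}\int_{s-2}^{s-1}G(y)^\nu\,dy\qquad(s>3).\tag{4}$$

Put $\varepsilon_s=(p+1)2^{3-s}$. Then, for all trees $\tau$ and all $s\ge1$,

$$D(\tau)\le\varepsilon_s\bigl(w(\tau)-w^*(\tau)\bigr)+G(s).$$

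*Proof.* We induct on $\lceil s\rceil$. For $s\le3$, the claim holds because $\tau$ has at most $w-w^*+1$ leaves.

Let $s>3$. Let $\tau_1,\dots,\tau_r$ be the maximal subtrees of $\tau$ whose roots are not binary, ordered so that $w_1^*\le\dots\le w_r^*$. Then $T_\tau=\sum_jT_{\tau_j}$, $w=\sum_jw_j$ and $w^*=w_r^*$. At a parameter of maximal rank, let $\delta_j$ be the dimension that $T_{\tau_j}$ adds to the sum of its predecessors.

Let $y\in[0,1]$. Applying the inductive hypothesis at $s-1-y$ to the child of the root of $\tau_j$ gives

$$\delta_j\le2^y\varepsilon_s(w_j-w_j^*)+G(s-1-y).\tag{5}$$

This also holds when $\tau_j$ is a leaf, since $G\ge p+1$.

Put $Y(y)=2^sG(s-1-y)$, which decreases in $y$. If $w_j^*\ge Y(y)$, then (5) gives $\delta_j\le2^y\varepsilon_sw_j$, and so $\delta_j-\varepsilon_sw_j\le(1-2^{-y})\delta_j\le y\delta_j$. Take the least such $y$, or use the trivial bound $\delta_j$ if there is none. In both cases,

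$$\delta_j-\varepsilon_sw_j\le\delta_j\int_0^1\mathbf 1\{w_j^*<Y(y)\}\,dy .$$

Sum this over $j<r$. By (3) and the chosen ordering, the right-hand sides total at most $C_0\int_0^1Y(y)^\nu dy$. For $j=r$, use (5) with $y=0$. Adding the two bounds and applying (4) proves the claim. ∎

In particular, $D(d)\le4(p+1)2^{d-s}+G(s)$ for all $s\ge1$.

**The case $\nu=1$.** Take

$$\log_2G(s)=s^2/2-s\log_2s+\Lambda s$$

with $\Lambda\ge2$ large. The right-hand side has derivative at least $s/2$, so $\int_{s-2}^{s-1}G\le9G(s-1)/s$ for $s>3$. Also $G(s)/G(s-1)\ge2^{\Lambda-2}2^s/s$. Thus the hypotheses of Lemma C.1 hold for large $\Lambda$.

Choose $s=\sqrt{2d}+\log_2\sqrt{2d}-\Lambda-2$. For large $d$,

$$\log_2G(s)=d-2\sqrt{2d}+O(\log^2d)\le d-s .$$

Hence $D(d)=O(2^{d-s})=O(2^{d-\sqrt{2d}}/\sqrt d)$.

**The case $\nu>1$.** Take

$$\log_2G(s)=\Lambda'\nu^s-\Lambda\Bigl(s+\frac\nu{\nu-1}\Bigr).$$

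Then $G(s)=2^{\Lambda(\nu-1)s}G(s-1)^\nu$. Choose $\Lambda$ so that $2^{\Lambda(\nu-1)s}\ge(1+C_0)2^{\nu s}$ for $s>3$. Next choose $\Lambda'$ so that $G$ is increasing and at least $p+1$. Then (4) holds. Taking $s$ with $\Lambda'\nu^s=d/2$ gives

$$D(d)=O(2^{d-s}+2^{d/2})=O(2^dd^{-1/\log_2\nu}).$$

### C.2 Lower bounds

For a finite list $\mathcal B$ of trees with independent parameters, let $T_{\mathcal B}$ be the sum of their tangent spaces and $D(\mathcal B)$ its maximal dimension. Put $\kappa(\mathcal B)=\sum_{\tau\in\mathcal B}2^{\operatorname{depth}\tau}$. If $\kappa(\mathcal B)\le2^d$, Kraft's inequality lets us join the trees by binary nodes into one tree of depth at most $d$. Its tangent space is $T_{\mathcal B}$, so $D(d)\ge D(\mathcal B)$.

Fix a unary node $Q$ of degree $k$. Let $A_a$ be a chain of $a$ copies of $Q$ above a leaf; it has depth $a+1$. The *$a$-lift* of $\mathcal B$ is $Q$ applied to a minimum-depth join of $\mathcal B$ and $A_a$. The chain supplies high degree at a small cost in $\kappa$.

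**Lemma C.2.** Let $\mathcal B'$ consist of $g$ copies of the $a$-lift of $\mathcal B$, and let $r\le D(\mathcal B)$ be a positive integer. Then $D(\mathcal B')\ge gr$ in each of the following cases:

1. $p=1$ and $gr\le k^a$;
2. all outputs in $\mathcal B$ have degree at most $n$, and $p\,g^{1/p}(n+1)\le k^a$.

*Proof.* We first find independent polynomials $q_0,\dots,q_{r-1}$ of degree at most $n$ that form a limit of tuples from spaces $T_{\mathcal B}$. In case 2 this is immediate.

In case 1, set $n=r-1$. Take an $r$-dimensional subspace of some $T_{\mathcal B}$, and a point $t_0$ where its Wronskian is nonzero. The subspace has a basis $\xi_i=(t-t_0)^i+O((t-t_0)^r)$, $0\le i<r$. Substituting $t_0+\eta t$ for $t$ in every leaf makes the same substitution in the tangent space. As $\eta\to0$, we have $\eta^{-i}\xi_i(t_0+\eta t)\to t^i=:q_i$.

In the $j$th copy of the lift, give the leaf of $A_a$ the affine argument $\lambda\ell_j(x)$. The tangent space of that copy contains $Q'(J)T_{\mathcal B}$, where $J$ is the output of the join. As $\lambda\to\infty$, $\lambda^{-M}Q'(J)$ tends to a nonzero multiple of $\ell_j^M$, where

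$$M=(k-1)k^a\deg P\ge k^a .$$

Linear independence is an open condition. So it suffices to choose the $\ell_j$ such that the products $\ell_j^Mq_i$ are independent.

Homogenize with a variable $x_0$ and put $E=\lceil g^{1/p}\rceil$. Consider the forms $\ell_\xi=x_0+\xi^\top x$ for $\xi\in\{1,\dots,E\}^p$. Suppose $\sum_\xi\ell_\xi^MH_\xi=0$, with each $H_\xi$ homogeneous of degree $n$. Fix a grid point $\zeta$ and apply

$$\prod_{i=1}^p\ \prod_{c\in\{1,\dots,E\}\setminus\{\zeta_i\}}(\partial_i-c\,\partial_0)^{n+1}.$$

This operator kills every term with $\xi\ne\zeta$, because $(\partial_i-\xi_i\partial_0)\ell_\xi=0$. Its order is $p(E-1)(n+1)\le M$. If $H_\zeta\ne0$, each of its first-order factors lowers the multiplicity of $\ell_\zeta$ in the remaining term by exactly one, so the result is nonzero. Hence every $H_\zeta$ is zero, and any $g$ of these forms will do. ∎

**The case $\nu=1$.** Here $p=1$ and $k=2$. For large $d$, put $s=\lceil\frac12\log_2d\rceil$ and $N=\lceil\sqrt{2d}\rceil-s$. Define

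$$d_0=2s+1,\qquad d_{i+1}=d_i+1+s+i,\qquad g_i=(1-2^{-s})2^{s+i},\qquad a_i=d_i-s-1 .$$

Let $\mathcal B_0$ be a single leaf, and let $\mathcal B_{i+1}$ consist of $g_i$ copies of the $a_i$-lift of $\mathcal B_i$. By induction, $\kappa(\mathcal B_i)\le(1-2^{-s})2^{d_i}$ and the lift has depth at most $d_i+1$.

Put $r_i=g_0\cdots g_{i-1}=(1-2^{-s})^i2^{d_i-d_0-i}$. Then $g_ir_i\le2^{a_i}$, so case 1 of Lemma C.2 gives $D(\mathcal B_i)\ge r_i$ for all $i$. For large $d$,

$$d_N\ge\tfrac12\bigl((N+s)^2+N-s^2\bigr)\ge d .$$

Using (1) and $N2^{-s}=O(1)$, we obtain

$$\frac{D(d)}{2^d}\ge\frac{r_N}{2^{d_N}}=(1-2^{-s})^N2^{-2s-1-N}\ge c\,\frac{2^{-\sqrt{2d}}}{\sqrt d}.$$

**The case $\nu>1$.** Put $C_1=p\log_2(2p\deg P)$. For a large fixed integer $j_0$, define

$$j_i=\lfloor\nu(j_{i-1}-i)-C_1\rfloor,\qquad d_0=0,\qquad d_{i+1}=d_i+1+j_i .$$

We have $j_i\nu^{-i}\ge j_0-\sum_{l\ge1}(\nu l+C_1+1)\nu^{-l}$. So we can choose $j_0$ such that $j_i\ge\max(\nu^i,i+1)$ for all $i$.

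Let $\mathcal B_1$ be a single leaf. For $i\ge1$, let $\mathcal B_{i+1}$ consist of $g_i=(1-2^{-i-1})2^{j_i}$ copies of the $(d_i-i-1)$-lift of $\mathcal B_i$. By induction, $\kappa(\mathcal B_i)\le(1-2^{-i})2^{d_i}$, and the trees of $\mathcal B_i$ have depth at most $d_{i-1}+1$. Their outputs therefore have degree at most $k^{d_{i-1}}\deg P$.

The inequality $j_i+C_1\le\nu(j_{i-1}-i)$ implies the condition in case 2 of Lemma C.2. Hence

$$D(\mathcal B_N)\ge g_1\cdots g_{N-1}\ge2^{d_N-d_1-N}.$$

Take $N=\lceil\log_\nu d\rceil+1$, so that $d_N\ge j_{N-1}\ge d$. By (1),

$$D(d)/2^d\ge2^{-d_1-N}\ge c\,d^{-1/\log_2\nu}.$$

This completes the proof of Theorem 4.4. ∎

### C.3 Proof of Corollary 4.5

The stated identities make every $P\circ f$ a polynomial of degree at most $\deg P$, so they imply that $D(d)$ is bounded.

For the converse, form a countable unary–binary vocabulary as follows. Keep the unary operators. In each other operator, freeze all but two arguments at rational points of $I$, in every way that leaves dependence on both. Constant leaves realize the frozen arguments, so the new dimension function is at most $D(d)$.

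If the new vocabulary is not additive, Appendix B gives $D(d)\ge c2^d$. If it is additive and some $\deg Q_h\ge2$, apply Theorem 4.4 to that operator and one binary operator. This gives the claimed lower bound.

Otherwise every $Q_h$ is affine. For each original non-unary $h$ and each $i\ne j$, the function $\partial_i(P\circ h)/P'(u_i)$ is independent of $(u_i,u_j)$ for a dense set of values of the other variables. All its partial derivatives therefore vanish, so it is constant. Integrating gives the stated identities. ∎

## D Proof of Theorem 4.6

Write $D=D(d)$.

**Noiseless upper bound.** Fix $f$ and a tree $\tau$. Let $n=D+1$ and $g_\vartheta=f_{\tau,\vartheta}-f$. Suppose $g_\vartheta\not\equiv0$ vanishes at interior points $x_1,\dots,x_n$. By analyticity, there are multi-indices $\alpha_i$ with

$$\partial^{\alpha_i}g_\vartheta(x_i)=0,\qquad\nabla_x\partial^{\alpha_i}g_\vartheta(x_i)\ne0 .$$

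For fixed $(\alpha_i)$, these conditions define a smooth manifold of tuples $(\vartheta,x_1,\dots,x_n)$.

Since $\dim T_\tau(\vartheta)<n$, the functionals $\xi\mapsto\partial^{\alpha_i}\xi(x_i)$ on $T_\tau(\vartheta)$ satisfy a nontrivial linear relation, with coefficients $\lambda_i$. Every tangent vector to the manifold then obeys

$$\textstyle\sum_i\lambda_i\nabla_x\partial^{\alpha_i}g_\vartheta(x_i)\cdot\dot x_i=0 .$$

So the projection to $\mathcal X^n$ is nowhere a submersion, and Sard's theorem shows that its image is null. A countable union over $\tau$ and $(\alpha_i)$ gives $n^*(d)\le D+1$.

**Lower bounds.** Take a tree and an interior parameter of rank $D$. Choose an affine $D$-dimensional slice $v\mapsto f_v$ through that parameter whose derivatives at $v=0$ are orthonormal. On a small ball around $0$,

$$\tfrac12|v-v'|^2\le\|f_v-f_{v'}\|^2\le2|v-v'|^2 .\tag{6}$$

Fix $n<D$ inputs. Near almost every $v$, the analytic evaluation map $v\mapsto(f_v(x_i))_i$ has constant rank less than $D$. Its fiber through $v$ therefore contains other points, which represent other functions by (6). By Fubini's theorem, almost every $f_v$ is almost surely not identified. Thus $n^*(d)\ge D$.

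With noise and large $n$, restrict $v$ to $\{0,\sigma/\sqrt n\}^D$. By (6), adjacent vertices give sample laws with Kullback–Leibler divergence at most $1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives every estimator of the vertex a worst-case expected Hamming error of at least $\frac D2(1-\sqrt{1/2})\ge D/7$.

Round $\hat f$ to the nearest vertex function. By (6), $\|\hat f-f_v\|^2$ is at least $\sigma^2/(8n)$ times the resulting Hamming error. This gives the lower bound $\sigma^2D/(56n)$.

**Noisy upper bound.** Enlarge $\Theta$ to a compact polytope $\Pi\subset\Omega$. For each tree, $(\vartheta,x)\mapsto f_{\tau,\vartheta}(x)$ on $\Pi^m\times\mathcal X$ is definable in the o-minimal structure $\mathbb R_{\rm an}$. Definable choice (van den Dries, 1998, Chapter 6) gives a definable $S\subseteq\Pi^m$ containing exactly one parameter for each function.

We have $\dim S\le D$. Otherwise $S$ contains a smooth manifold of dimension greater than $D$. Near a point of maximal rank on this manifold, the kernel of the differential of $\vartheta\mapsto f_{\tau,\vartheta}$ contains a nonvanishing smooth vector field. The represented function is constant along its integral curves, contrary to the choice of $S$.

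A bounded definable set of dimension at most $D$ has $\epsilon$-covering number $O(\epsilon^{-D})$ (Yomdin & Comte, 2004). The parametrizations are Lipschitz, and there are finitely many trees. So the sup-norm covering number of $\mathcal H^d_{\rm comp}$ satisfies $\mathcal N(\epsilon)=O(\epsilon^{-D})$.

Least squares over a class that contains the truth and is bounded by $B$ has risk at most an absolute constant times

$$(\sigma^2+B^2)\frac{1+\log\mathcal N(\epsilon)}n+(\sigma+B)\epsilon$$

(Schmidt-Hieber, 2020, Lemma 4, after rescaling). Taking $\epsilon=1/n$ gives the stated bound for large $n$. ∎
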